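\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\S{\mathcal{S}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\R{\mathcal{R}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Limits of Per-Flow Service Curves for GPS\\ under Joint Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each cross flow at a Generalized Processor Sharing (GPS) scheduler has
its own concave envelope, the best-possible service curve of a flow is given
by a formula of Burchard and Liebeherr. We ask how far this result extends to
envelopes that bound groups of flows jointly. For token buckets on overlapping
groups, with zero rates permitted, we show that the best-possible curve is
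NP-hard to approximate within a factor $N^{1-\eps}$, even for $N$ flows of
equal weight at a constant-rate link. Ignoring the envelopes altogether loses
at most a factor $N$. The proof rests on an explicit service curve for such a
link when a group of flows shares one token bucket and each member transmits a
bounded amount per busy period. This curve begins as a power law, and is
best-possible in the limit of many flows of small weight. We also show that
the long-term rate of the best-possible strict curve can be found by linear
programming, for any joint token buckets at a constant-rate link.
\end{abstract}

%%%%%%%%
\section{Introduction}
\label{sec:intro}

Generalized Processor Sharing (GPS) \cite{PG} is the fluid reference model for
fair scheduling. It divides a link among the backlogged flows in proportion to
their weights. The service that a flow can count on therefore depends on how
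long its competitors can stay backlogged, and hence on what is known about
their arrivals. The guarantee is recorded by a strict service curve, a lower
bound on the departures of the flow over any interval where it has a backlog.

Parekh and Gallager \cite{PG} determined this curve for token-bucket traffic
at a stable constant-rate link. Burchard and Liebeherr \cite{BL} proved that
if the link has a convex service curve $\C$ and each flow $j\ne i$ has a
concave arrival envelope $\E_j$, then
\begin{align}
\label{eq:BL}
\S_i(t)=\max_{M\subseteq\N\setminus\{i\}}
\frac{\phi_i}{\sum_{j\notin M}\phi_j}\Bigl(\C(t)-\sum_{j\in M}\E_j(t)\Bigr)
\end{align}
is the best-possible strict service curve for flow $i$. Here $\N$ is the set
of flows and the $\phi_j$ are their weights. The maximum can be evaluated by
sorting the ratios $\E_j(t)/\phi_j$. Related bounds have since been obtained
for bandwidth-sharing policies \cite{Bou}, for Weighted Round-Robin
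\cite{CNS}, and, without concavity assumptions, for Deficit Round-Robin
\cite{TL}.

Each of these results takes one envelope per queue. Often more is known. Flows
may arrive on a common input link, or be policed together, so that the
aggregate of a group $M$ has an envelope $\E_M$ far below $\sum_{j\in M}\E_j$.
The leftover service curves for Static Priority and FIFO accept such a
{\em joint envelope} without change \cite{LT}. Since \cite{BL} closes by
comparing the generality of Eq.~\eqref{eq:BL} with that of these curves, it is
natural to ask whether GPS can do the same.

The obvious attempt is to replace the sum of envelopes in Eq.~\eqref{eq:BL} by
$\E_M$. This fails already for three flows of equal weight at a link of rate
one. If the two cross flows have the joint envelope $0.6t$, the substitution
promises $0.4t$. But by directing its traffic into one flow at a time, the
group can build up an arbitrarily large backlog in both, and then hold flow
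$i$ to the rate $1/3$.

We show that no efficiently computable formula can take its place, unless
$\mathrm{P}=\mathrm{NP}$, and determine what can be salvaged. All results
concern a constant-rate link and joint token-bucket envelopes.
\begin{itemize}
\item If groups may overlap and token rates may be zero, it is NP-hard to
decide whether a flow among $N$ flows of equal weight is guaranteed only the
trivial fraction $1/N$ of the link over a given time span, or at least the
fraction $1/N^\eps$ (Theorem~\ref{thm:hard}).
\item For one group with load $0<\rho<1$ whose flows transmit a bounded amount
per busy period, we give an explicit strict service curve that does not depend
on the size of the group. It begins as a power law with exponent $1/(1-\rho)$,
and is best-possible in the limit of many flows of small weight
(Theorem~\ref{thm:group}).
\item For any family of groups, the substitution does give the correct
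long-term rate of the best-possible strict curve, once the maximum is
restricted to {\em jointly feasible} subsets (Theorem~\ref{thm:rate}).
\end{itemize}

The closest hardness result that we know of concerns exact worst-case delays
in feed-forward networks with arbitrary multiplexing \cite{BJT}. There the
difficulty comes from the topology, whereas we have a single node. Our
worst-case scenario builds on a device from lower bounds for Round Robin in
online scheduling, where jobs of decreasing size are timed to finish together
\cite{MPT,KP,Edm}. We match it with a bound for all scenarios by assigning a
price to link time. The equation for the price resembles the renewal equations
in the branching-process description of processor sharing \cite{Gri}. The use
of clique constraints together with Ramsey's theorem is borrowed from work on
packing problems \cite{CK}. Jointly feasible subsets extend the feasible
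subsets of \cite{BL}.

Sec.~\ref{sec:main} presents the model and the first two theorems.
Sec.~\ref{sec:price} constructs the price function, which
Sec.~\ref{sec:group} uses to prove Theorem~\ref{thm:group}.
Theorem~\ref{thm:hard} is proved in Sec.~\ref{sec:hard}. The long-term rate is
the subject of Sec.~\ref{sec:rate}, and Sec.~\ref{sec:concl} lists what
remains open.

%%%%%%%%
\section{Statement of the main results}
\label{sec:main}

We use the model of \cite{BL}, with a link of constant rate one. Let $\N$ be a
set of $N$ flows with weights $\phi_j>0$. The arrival and departure processes
$A_j$ and $D_j$ are finite, nondecreasing and left-continuous, and vanish for
$t\le0$. The backlog $B_j=A_j-D_j$ is nonnegative. We write
$A_j(s,t)=A_j(t)-A_j(s)$ for the arrivals in $[s,t)$, and likewise for other
processes. For $M\subseteq\N$, the symbols $A_M$, $D_M$, $B_M$ denote sums
over $M$, and
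\[
\Phi(M):=\sum_{j\notin M}\phi_j
\]
is the weight {\em outside} of $M$. We set $[x]_+=\max\{x,0\}$.

\begin{definition}
\label{def:gps}
The processes $(A_j,D_j)_{j\in\N}$ form a {\em GPS scenario} if, for all
$0\le s<t$,
\begin{enumerate}
\item $D_\N(s,t)\le t-s$, with equality if $B_\N>0$ on $(s,t)$;
\item $D_j(s,t)/\phi_j\ge D_k(s,t)/\phi_k$ for all $k$, whenever $B_j>0$ on
$(s,t)$.
\end{enumerate}
\end{definition}

The scenarios that we construct have piecewise linear arrivals, possibly with
jumps. For these, the departures are obtained by proceeding forward in time
\cite[Sec.~VI]{BL}.

We write $A\lesssim\sigma+\rho t$ if $A(s,t)\le\sigma+\rho(t-s)$ for all
$s\le t$. In particular, $A\lesssim\sigma$ limits the total volume of traffic
to $\sigma$.

\begin{definition}
\label{def:spec}
A {\em specification} consists of the flows and their weights, a flow
$i\in\N$, and a finite list $\F$ of subsets of $\N\setminus\{i\}$ with
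parameters $\sigma_F,\rho_F\ge0$. A scenario {\em complies} with it if
\[
A_F\lesssim\sigma_F+\rho_Ft\quad\text{for all } F\in\F\,.
\]
The {\em best-possible strict service curve} $\S_i^*(\tau)$ is the infimum of
$D_i(s,s+\tau)$ over all compliant scenarios and all $s$ such that flow $i$ is
backlogged on $(s,s+\tau)$.
\end{definition}

The arrivals of flow $i$ are not restricted. If $\F$ contains only singletons,
then $\S_i^*$ is given by Eq.~\eqref{eq:BL}. For unit weights, every
specification satisfies
\begin{align}
\label{eq:trivial}
t/N\le\S_i^*(t)\le t\,.
\end{align}
Our main result says that the two ends of this range can hardly be told apart.

\begin{theorem}[Hardness of approximation]
\label{thm:hard}
Fix $0<\eps<1$ and an integer $K\ge1$. Given a specification with unit weights
and rational parameters, and a rational $\tau>0$, it is NP-hard to distinguish
between the cases
\begin{enumerate}
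\item[(a)] $\S_i^*(t)=t/N$ for all $0\le t\le K\tau$;
\item[(b)] $\S_i^*(\tau)\ge\tau/N^\eps$.
\end{enumerate}
\end{theorem}

The hard instances have one joint rate limit. All other envelopes are volume
limits on groups of bounded size, and these groups overlap.

Giving up strictness does not help. Recall that a nonnegative nondecreasing
function $\S_i$ is a (min-plus) {\em service curve} if
$D_i(t)\ge\inf_{u\le t}\{A_i(u)+\S_i(t-u)\}$ for all $t$ in all compliant
scenarios. Every strict service curve has this property.

\begin{corollary}
\label{cor:hard}
Assume $\mathrm{P}\ne\mathrm{NP}$, and consider specifications as in
Theorem~\ref{thm:hard}.
\begin{enumerate}
\item For fixed $\eps$ and $K$, no polynomial-time algorithm evaluates, for
every specification, a service curve $\S_i$ with
$\S_i(Kt)\ge\S_i^*(t)/N^{1-\eps}$ for all $t$.
\item Let the traffic of flow $i$ be a single burst of given size that may
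arrive at any time. No polynomial-time algorithm approximates its worst-case
delay within a constant factor.
\end{enumerate}
\end{corollary}

By Eq.~\eqref{eq:trivial}, the factor $N^{1-\eps}$ cannot be increased to $N$.
The difficulty is not inherent in the envelopes. Let $\E(t)$ be the maximum of
$\sum_{j\ne i}x_j$ subject to $x\ge0$ and
$\sum_{j\in F}x_j\le\sigma_F+\rho_Ft$ for $F\in\F$. If flow $i$ has the lowest
priority at a preemptive Static Priority scheduler, then $[t-\E(t)]_+$ is a
strict service curve. It is attained by sending at the constant rates $x_j/t$
on $[0,t)$. For that scheduler, a single linear program gives the exact
answer.

Theorem~\ref{thm:hard} comes from a sharp analysis of a single group. For
$0<\rho<1$, define
\begin{align}
\label{eq:G}
G(x):=\begin{cases}
\dfrac{x^{1-\rho}}{1-\rho^2}+\dfrac{\rho\,x^2}{2(1+\rho)}\,,&0\le x\le1\,,\\[10pt]
x+\dfrac{\rho}{2(1-\rho)}\,,&x\ge1\,.
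\end{cases}
\end{align}
The two expressions agree at $x=1$, and $G$ is an increasing bijection of
$[0,\infty)$. Given $\sigma\ge0$ and $\ell,\Phi>0$, set
\begin{align}
\label{eq:Gamma}
\Gamma_\Phi(t):=\ell\,G^{-1}\Bigl(\frac{[(1-\rho)t-\sigma]_+}{\Phi\ell}\Bigr)\,.
\end{align}

\begin{theorem}[Service curve for one group]
\label{thm:group}
Let $0<\rho<1$, $\sigma\ge0$ and $\ell>0$. Let
$M\subseteq\N\setminus\{i\}$ and $\Phi=\Phi(M)$.
\begin{enumerate}
\item[(a)] Consider a scenario where $A_M\lesssim\sigma+\rho t$, and no flow
$j\in M$ transmits more than $\phi_j\ell$ in any one of its busy periods. If
flow $i$ is backlogged on $(s,t)$, then
\[
D_i(s,t)\ge\phi_i\Gamma_\Phi(t-s)\,.
\]
\item[(b)] Fix the flows outside of $M$, and let $M$ consist of $n$ flows of
weight $w<\rho\Phi/4$. For the specification given by
$A_M\lesssim\sigma+\rho t$ and $A_j\lesssim w\ell$ for $j\in M$,
\[
\phi_i\Gamma_\Phi(t)\ \le\ \lim_{n\to\infty}\S_i^*(t)\ \le\
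\phi_i\Gamma_{\Phi-4w/\rho}(t)\,,\qquad t>0\,.
\]
\end{enumerate}
\end{theorem}

Letting $w\to0$ shows that the curve in (a) is the best one that holds for
all numbers and weights of flows in $M$. In the setting of (b),
Eq.~\eqref{eq:BL} tends to zero as $n\to\infty$, even with the per-flow
envelopes $\min\{w\ell,\sigma+\rho t\}$. Substituting the joint envelope into
Eq.~\eqref{eq:BL} would amount to taking $G(x)=x$. The true curve lies in
between. For instance, with $\sigma=0$, unit weights, and more than $4/\rho$
flows outside of $M$, the limit in (b) is of exact order $t^{1/(1-\rho)}$ as
$t\to0$.

The hypothesis on busy periods can be checked from per-flow envelopes. It
holds for flow $j$ if $\E_j(t_j)\le\min\{\S_j(t_j),\phi_j\ell\}$ for some
$t_j>0$ and some strict service curve $\S_j$, such as Eq.~\eqref{eq:BL}.
Indeed, no busy period of flow $j$ can then be longer than $t_j$.

%%%%%%%%
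\section{Virtual time and the price function}
\label{sec:price}

By Definition~\ref{def:gps}, each $D_j$ is Lipschitz continuous. Hence $B_j$
is left-continuous and can only jump upwards, so that the set $\{B_j>0\}$ is
open. Its components are the {\em busy periods} of flow $j$, and $B_j$
vanishes at their endpoints. The same applies to $B_\N$. We define the
{\em virtual time} (cf.~\cite{PG}) by
\[
V(t):=\int_0^t\max_{j\in\N}\frac{\dot D_j(u)}{\phi_j}\,du\,.
\]
At almost every time,
\begin{align}
\label{eq:V}
\dot D_j\le\phi_j\dot V\,,\qquad
\dot D_j=\begin{cases}\phi_j\dot V&\text{if } B_j>0\,,\\
\dot A_j&\text{if } B_j=0\,.\end{cases}
\end{align}
The first case follows from Definition~\ref{def:gps}. The second holds because
a nonnegative function has derivative zero at any zero where it is
differentiable.

Suppose that the virtual time advances by $v$ during an interval of interest,
the {\em window}. We label each instant by its virtual distance $y$ from the
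end of the window. Link time inside the window is given the price $1$. Earlier
link time also has a price, $p(y)$, because each unit of it allows the group
to send $\rho$ units of traffic. Traffic that starts a busy period at distance
$y$ can be spread over a virtual length of at most
\[
h(y):=\min\{y,\ell\}
\]
before the window ends, and then occupies link time of average price $q(y)$.
This motivates the following construction.

\begin{lemma}
\label{lem:price}
Let $0<\rho<1$ and $\ell,v>0$. There are nonincreasing functions
$p,q:[0,\infty)\to[0,1]$ with
\begin{align}
\label{eq:pq}
q(y)=\int_0^1p\bigl(y-\theta h(y)\bigr)\,d\theta\,,\qquad
p(y)=\begin{cases}1\,,&y\le v\,,\\ \rho\,q(y)\,,&y>v\,.\end{cases}
\end{align}
The integral $P(y):=\int_0^yp$ satisfies $P(\infty)=\ell\,G(v/\ell)$. If
$v\le\ell$, then
\begin{align}
\label{eq:tail}
P(d\ell)\ge(1-\rho^d)P(\infty)\,,\qquad d=1,2,\dots
\end{align}
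\end{lemma}

\begin{proof}
Read Eq.~\eqref{eq:pq} as a map that takes $p$ first to $q$ and then to a new
$p$. This map is order-preserving. It also preserves the class of
nonincreasing functions with values in $[0,1]$, since $y-\theta h(y)$ is
nondecreasing in $y$. Starting from the indicator function of $[0,v]$, the
iterates increase. By monotone convergence, their limit solves
Eq.~\eqref{eq:pq}.

For $y>y_0:=\max\{v,\ell\}$ we have $p(y)=\rho\,(P(y)-P(y-\ell))/\ell$.
Therefore
\[
c:=P(y)-\frac\rho\ell\int_{y-\ell}^yP
\]
does not depend on $y\ge y_0$. As $P$ is nondecreasing, $c\ge(1-\rho)P(y)$. So
$P$ is bounded, and letting $y\to\infty$ gives $c=(1-\rho)P(\infty)$. We
evaluate $c$ at $y_0$, using that $P(y)=y$ on $[0,v]$. If $v\ge\ell$, then
$c=v-\rho(v-\ell/2)$. If $v<\ell$, then $P'=\rho P/y$ on $(v,\ell)$, which
gives $P(y)=v^{1-\rho}y^\rho$ there. Thus
\begin{align*}
c&=v^{1-\rho}\ell^\rho-\frac\rho\ell
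\Bigl(\frac{v^2}2+\frac{v^{1-\rho}\ell^{1+\rho}-v^2}{1+\rho}\Bigr)
=\frac{v^{1-\rho}\ell^\rho}{1+\rho}+\frac{\rho(1-\rho)v^2}{2(1+\rho)\ell}\,.
\end{align*}
In both cases, $c=(1-\rho)\,\ell\,G(v/\ell)$.

Finally, if $v\le\ell$, then $p(y)=\rho q(y)\le\rho p(y-\ell)$ for $y>\ell$.
Hence $\int_{d\ell}^\infty p\le\rho\int_{(d-1)\ell}^\infty p$, and
Eq.~\eqref{eq:tail} follows by induction.
\end{proof}

We record two consequences. Since $q=1$ on $[0,v]$,
\begin{align}
\label{eq:diff}
p\le q\,,\qquad p-\rho q=(1-\rho)\mathbf 1_{[0,v]}\,.
\end{align}
Since $p$ is nonincreasing, its average over $[z-\lambda,z]$ is nondecreasing
in $\lambda$. Therefore
\begin{align}
\label{eq:avg}
\int_{z-\lambda}^zp\ \le\ \lambda\,q(z)\quad\text{for } 0\le\lambda\le h(z)\,,
\quad\text{with equality for }\lambda=h(z)\,.
\end{align}

%%%%%%%%
\section{The service curve for one group}
\label{sec:group}

We first compare the priced departures of a single flow with its priced
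arrivals. The measure $dA_j$ assigns the mass $A_j(s,t)$ to $[s,t)$.

\begin{lemma}
\label{lem:flow}
Let $p,q$ be as in Lemma~\ref{lem:price}. Suppose that flow $j$ transmits at
most $\phi_j\ell$ in each of its busy periods, and that $B_j(t_0)=0$. For
$t>t_0$, set $y(u):=V(u,t)$. Then
\[
\int_{[t_0,t)}p(y(u))\,dD_j(u)\le\int_{[t_0,t)}q(y(u))\,dA_j(u)\,.
\]
\end{lemma}

\begin{proof}
Let $(a,b)$ be a busy period of flow $j$ that starts in $[t_0,t)$, truncated
at $t$. Set $z=y(a)$ and $\lambda=V(a,b)$. By Eq.~\eqref{eq:V},
$\phi_j\lambda=D_j(a,b)$, so $\lambda\le\ell$. Since also $\lambda\le z$,
Eq.~\eqref{eq:avg} applies, and
\[
\int_{[a,b)}p(y)\,dD_j=\phi_j\int_{z-\lambda}^zp
\ \le\ q(z)D_j(a,b)\ \le\ q(z)A_j(a,b)\ \le\ \int_{[a,b)}q(y)\,dA_j\,.
\]
The last two steps use that $B_j(a)=0$, and that $y\le z$ on $[a,b)$. The
intervals $[a,b)$ are disjoint, and on the remainder of $[t_0,t)$ the backlog
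is zero. There the inequality follows from $\dot D_j=\dot A_j$ and $p\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}(a)]
Let flow $i$ be backlogged on $(s,t)$. Take $p,q$ from Lemma~\ref{lem:price}
with $v:=V(s,t)=D_i(s,t)/\phi_i>0$, and set $y(u)=V(u,t)$. Let $t_0$ be the
last time in $[0,s]$ where $B_\N=0$. All integrals below are over $[t_0,t)$.

The link is busy on $(t_0,t)$, so $\sum_j\dot D_j=1$. Using
$\dot D_j\le\phi_j\dot V$ for $j\notin M$ and Lemma~\ref{lem:flow} for
$j\in M$, we obtain
\[
\int p(y)\,du\le\Phi P(\infty)+\int q(y)\,dA_M\,.
\]
The function $u\mapsto q(y(u))$ is nondecreasing with values in $[0,1]$. For
$0<\theta<1$, the set where it exceeds $\theta$ is therefore an interval. The
arrivals from $M$ in this interval are at most $\sigma$ plus $\rho$ times its
length. Integrating over $\theta$ yields
\[
\int q(y)\,dA_M\le\sigma+\rho\int q(y)\,du\,.
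\]
We combine the two inequalities and apply Eq.~\eqref{eq:diff}. Since $y\le v$
on $[s,t)$,
\[
(1-\rho)(t-s)\le\sigma+\Phi P(\infty)=\sigma+\Phi\ell\,G(v/\ell)\,.
\]
This says that $v\ge\Gamma_\Phi(t-s)$.
\end{proof}

The proof indicates what a bad scenario must look like. Before the window, the
group should always send at rate $\rho$. Each flow should receive its traffic
as quickly as possible, and should receive just enough to last for the virtual
length $h(y)$. We therefore feed the flows one at a time.

\begin{lemma}[The preloading scenario]
\label{lem:preload}
Let $\rho,\ell,v,P$ be as in Lemma~\ref{lem:price}, and let $Z>v$. Consider
background flows of total weight $\Phi$, each of which receives a burst of
size at least $\phi_jZ$ at time $0$. Let $0<w\le\rho\Phi/2$. There is a
scenario with finitely many additional flows $j=1,\dots,J$ of weight $w$, and
a time $s\le\Phi Z/(1-\rho)$ with $V(s)=Z-v$, such that the following hold.
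\begin{enumerate}
\item[(i)] The additional flows arrive at total rate $\rho$ on $[0,s)$, and
each of them sends at most $w\ell$.
\item[(ii)] Their backlogs satisfy $B_j(s)\le wv$. Equality holds if $j<J$ and
flow $j$ sends less than $w\ell$.
\item[(iii)] Their total backlog $X:=\sum_{j=1}^JB_j(s)$ satisfies
\[
(\Phi-4w/\rho)\,P(Z)\ \le\ \Phi v+X\ \le\ \Phi P(Z)\,.
\]
\end{enumerate}
The construction does not depend on the sizes of the initial bursts.
\end{lemma}

\begin{proof}
Set $y(u):=Z-V(u)$. Flow $1$ starts at time $0$. If flow $j$ starts when
$y=z_j$, it sends at rate $\rho$ until it has sent $wh(z_j)$. At that moment
flow $j+1$ starts. We stop at the time $s$ when $y$ reaches $v$. Up to then
the background flows are backlogged. Thus $\dot V\le1/\Phi$, and
$u\le\Phi V(u)+\rho u$ at every time $u$, which bounds $s$ as claimed. Each
completed flow takes at least $wh(v)/\rho$ time units, so only finitely many
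flows start before $s$. Let $J$ be the last one, and set $z_{J+1}:=v$.

Write $w\lambda_j$ for the amount sent by flow $j$. Then $\lambda_j=h(z_j)$
for $j<J$, and $\lambda_J\le h(z_J)$. This proves (i). Moreover,
$z_j-z_{j+1}\le w\lambda_j/(\rho\Phi)\le z_j/2$, and therefore
\begin{align}
\label{eq:half}
\lambda_j\le z_j\le2z_{j+1}\,,\qquad j=1,\dots,J\,.
\end{align}

Flow $j$ is served at rate at most $w/\Phi<\rho$. It is thus backlogged from
its start until either $y$ has dropped to $z_j-\lambda_j$ or the time $s$ is
reached. It follows that $B_j(s)=w[v-(z_j-\lambda_j)]_+$. This proves (ii),
because $h(z_j)<\ell$ implies $h(z_j)=z_j$.

For (iii), define the priced input and output of flow $j$ by
\[
I_j:=\int_0^sq(y)\,dA_j\,,\qquad
O_j:=\int_0^sp(y)\,dD_j+B_j(s)=w\int_{z_j-\lambda_j}^{z_j}p\,.
\]
The last equality uses that $p=1$ on $[0,v]$. On $[0,s)$ we have
$p(y)=\rho q(y)$, and the link is busy. Therefore
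\[
\sum_{j=1}^JI_j=\int_0^sp(y)\,du=\Phi\bigl(P(Z)-v\bigr)+\sum_{j=1}^JO_j-X\,,
\]
that is,
\begin{align}
\label{eq:balance}
\Phi v+X=\Phi P(Z)-\sum_{j=1}^J(I_j-O_j)\,.
\end{align}
By Eq.~\eqref{eq:avg} and the monotonicity of $q$,
\[
O_j\le w\lambda_jq(z_j)\le I_j\le w\lambda_jq(z_{j+1})\,,
\]
where the first step is an equality for $j<J$. In particular $I_j\ge O_j$,
which gives the upper bound in (iii). With Eq.~\eqref{eq:half}, we also get
$I_J-O_J\le2wv\le2wP(Z)$, and
\[
\sum_{j<J}(I_j-O_j)\le2w\sum_{j<J}z_{j+1}\bigl(q(z_{j+1})-q(z_j)\bigr)
\le2w\int_0^Zq\ \le\ \frac{2w}\rho P(Z)\,.
\]
The middle step holds because the rectangles
$[0,z_{j+1}]\times(q(z_j),q(z_{j+1})]$ are disjoint and lie below the graph of
$q$. The last step is by Eq.~\eqref{eq:diff}. Inserting these bounds into
Eq.~\eqref{eq:balance} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}(b)]
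Since added flows may remain silent, $\S_i^*(t)$ is nonincreasing in $n$. The
limit therefore exists, and part (a) gives the lower bound.

For the upper bound, set $\Phi'=\Phi-4w/\rho$ and take any
$v>\Gamma_{\Phi'}(t)$. Then $\Phi'P(\infty)>(1-\rho)t-\sigma$, and we can
choose $Z>v$ with $\Phi'P(Z)>(1-\rho)t-\sigma$. Apply Lemma~\ref{lem:preload}
with all flows outside of $M$, including flow $i$, as background. By (iii),
\[
T:=\frac{\sigma+\Phi v+X}{1-\rho}>t\,.
\]
We take the initial bursts large enough to last beyond time $s+T$.

From time $s$ on, the preloaded flows send nothing. Instead, $n'$ fresh flows
from $M$ share the arrivals $A_M(s,s+u)=\sigma+\rho u$, $0<u\le T$, in equal
parts. Then $A_M\lesssim\sigma+\rho t$. A backlogged fresh flow is served at
rate at least $\gamma/n'$, where $\gamma:=n'w/(\Phi+(J+n')w)$. Since
$\sigma+\rho T<T$, we can take $n'$ so large that
\[
\sigma+\rho T\le\min\{\gamma T,\ n'w\ell\}\,.
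\]
Then the volume limits are respected. Furthermore, for every $a\in[s,s+T)$,
the arrivals to a fresh flow in $[a,s+T)$ are at most $(s+T-a)\gamma/n'$. So
no fresh flow is backlogged at time $s+T$.

The other flows thus receive $T-\sigma-\rho T=\Phi v+X$ in $[s,s+T)$. In terms
of $v':=V(s,s+T)$, this reads
\[
\Phi v'+\sum_{j=1}^J\min\{B_j(s),wv'\}=\Phi v+X\,.
\]
The left side is strictly increasing in $v'$, and by (ii) it equals the right
side at $v'=v$. Hence $D_i(s,s+t)\le D_i(s,s+T)=\phi_iv$. We conclude that
$\S_i^*(t)\le\phi_iv$ for all $n\ge J+n'$.
\end{proof}

%%%%%%%%
\section{Hardness of approximation}
\label{sec:hard}

When $\rho$ is close to one, the curve $\Gamma_\Phi$ is very sensitive to
$\ell$. In the power-law range, doubling $\ell$ reduces it by a factor of
about $2^{\rho/(1-\rho)}$. We will arrange that the group can use the larger
of two values of $\ell$ only if a given graph has a large independent set.

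We need two published results. Let $\alpha(H)$ denote the size of a largest
independent set in a graph $H$.
\begin{itemize}
\item For every $0<\eta<1/2$, it is NP-hard to distinguish graphs on $n$
vertices with $\alpha(H)\ge n^{1-\eta}$ from those with $\alpha(H)\le n^\eta$
\cite{Has,Zuc}.
\item A graph with no clique of size $k$ and no independent set of size $a+1$
has fewer than $\binom{a+k-1}{k-1}\le(a+1)^{k-1}$ vertices \cite{ES}.
\end{itemize}

Given $\eps$ and $K$, fix the constants $k=32K$ and $\eta=1/(2k)$. Let $H$ be
a graph on $n$ vertices. Throughout this section, $n$ is assumed to exceed a
threshold that depends only on $\eps$ and $K$. Set
\begin{gather*}
N=n^{\lceil1/\eps\rceil}\,,\qquad m=\lceil\sqrt n\,\rceil\,,\qquad
d=\lceil\log_2N\rceil\,,\qquad\rho=1-\frac1d\,,\\
T=\frac{md^2}8\,,\qquad\tau=\frac TK=\frac{4md^2}k\,.
\end{gather*}
Note that $N\ge n^2$ and $d=O(\log n)$. For this value of $\rho$, we have
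$G(1)=(d+1)/2\le d$.

There are $N$ flows of weight one: flow $i$, $m$ {\em background} flows, one
{\em vertex} flow for each vertex of $H$, and $N-n-m-1$ {\em filler} flows.
Let $M_0$ be the set of vertex and filler flows. The envelopes are
\begin{align}
\label{eq:instance}
\begin{aligned}
A_{M_0}&\lesssim\rho t\,,\\
A_Q&\lesssim2&&\text{for each clique $Q$ of size $k$ in $H$}\,,\\
A_j&\lesssim2/k&&\text{for each filler flow}\,,\\
A_j&\lesssim d&&\text{for each background or vertex flow}\,.
\end{aligned}
\end{align}
This specification can be written down in time polynomial in $n$.

\begin{lemma}
\label{lem:no}
If $\alpha(H)\le n^\eta$, then $\S_i^*(\tau)\ge\tau/N^\eps$.
\end{lemma}

\begin{proof}
Fix a compliant scenario, and let $U$ be the set of vertex flows whose total
arrivals exceed $2/k$. By Eq.~\eqref{eq:instance}, $U$ contains no clique of
size $k$. Therefore $|U|<(n^\eta+1)^{k-1}\le m$.

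We apply Theorem~\ref{thm:group}(a) with $M=M_0\setminus U$, $\sigma=0$ and
$\ell=2/k$. The weight outside of $M$ is $\Phi=1+m+|U|\le2m$, so that
\[
\frac{(1-\rho)\tau}{\Phi\ell}\ge\frac{4md/k}{4m/k}=d\ge G(1)\,.
\]
Consequently, if flow $i$ is backlogged on $(s,s+\tau)$, then
\[
D_i(s,s+\tau)\ge\ell=\frac{\tau}{2md^2}\ge\frac\tau n\ge\frac\tau{N^\eps}\,.
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:yes}
Suppose that $\alpha(H)\ge n^{1-\eta}$, and let $b>T/N$. There is a compliant
scenario where the only arrival to flow $i$ is a burst of size $b$ at some
time $s$, and $D_i(s,s+t)=t/N$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Set $v=T/N$, so that $1/N\le v\le1/k$. Each background flow receives a burst
of size $d$ at time $0$. We apply Lemma~\ref{lem:preload} with $\Phi=m$,
$w=\ell=1$ and $Z=d$. Since $v^{1/d}\ge N^{-1/d}\ge1/2$ and $1-\rho^2\le2/d$,
\[
\frac d4\le\frac{v^{1-\rho}}{1-\rho^2}\le G(v)\le G(1)\le d\,.
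\]
By Lemma~\ref{lem:price}, $(1-1/e)G(v)\le P(d)\le G(v)$. For large $n$ we have
$(m-4/\rho)(1-1/e)\ge m/2$, and (iii) yields
\begin{align}
\label{eq:X}
(1-\rho)T=\frac{md}8\ \le\ mv+X\ \le\ md\,.
\end{align}

Next, we identify the preloaded flows with members of $M_0$. Together they
send $\rho s\le md^2$. So at most $kmd^2\le n^{1-\eta}$ of them send more than
$1/k$, and we place these on distinct vertices of an independent set. By (ii),
each of the others, except possibly flow $J$, has backlog $v$ at time $s$.
Their number is at most
\[
\frac Xv+1\le\frac{8N}d+1\le N-n-m-1\,,
\]
so we can take them to be filler flows. The remaining members of $M_0$, and
flow $i$, are silent before time $s$.

At time $s$, each background flow has backlog $d-V(s)=v$, each flow in $M_0$
has backlog at most $v$, and flow $i$ receives its burst. During $[s,s+T)$, we
let each $j\in M_0$ send a further amount $v-B_j(s)$ at a constant rate. There
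are no later arrivals. If all $N$ flows are served at rate $1/N$ on $(s,s+T)$,
then $B_j(s+t)=(1-t/T)B_j(s)\ge0$ for $j\in M_0$, and the other backlogs stay
nonnegative as well. These departures therefore satisfy
Definition~\ref{def:gps}.

It remains to check the envelopes. By Eq.~\eqref{eq:X},
\[
A_{M_0}(s,s+T)=(N-m-1)v-X\le T-(mv+X)\le\rho T\,.
\]
Thus the arrival rate of $M_0$ never exceeds $\rho$. A clique of size $k$
contains at most one preloaded flow, so it sends at most $1+kv\le2$. A filler
flow sends at most $1/k+v\le2/k$, and a vertex flow at most $1+v\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If $\alpha(H)\ge n^{1-\eta}$, then Lemma~\ref{lem:yes} and
Eq.~\eqref{eq:trivial} give case (a), since $T=K\tau$. If
$\alpha(H)\le n^\eta$, then Lemma~\ref{lem:no} gives case (b). Distinguishing
these two kinds of graphs is NP-hard.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
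For the first claim, use the construction with $\eps/2$ in place of $\eps$. If
$\alpha(H)\le n^\eta$, then Lemma~\ref{lem:no} forces
$\S_i(K\tau)\ge N^{\eps/2}\tau/N>K\tau/N$. If $\alpha(H)\ge n^{1-\eta}$, then
in the scenario of Lemma~\ref{lem:yes},
\[
T/N=D_i(s+T)\ge\min\{\S_i(T),b\}\,,
\]
and hence $\S_i(K\tau)\le K\tau/N$. The value $\S_i(K\tau)$ thus separates the
two kinds of graphs.

For the second claim, take $\eps=1/2$ and the burst size
$b=\tau/\sqrt N>T/N$. The worst-case delay is at most $\tau$ in the situation
of Lemma~\ref{lem:no}, and exceeds $K\tau$ in that of Lemma~\ref{lem:yes}. The
constant $K$ is arbitrary.
\end{proof}

%%%%%%%%
\section{The long-term rate}
\label{sec:rate}

Theorem~\ref{thm:hard} concerns a finite time span. We now show that the
asymptotic slope of $\S_i^*$ remains tractable. For an arbitrary
specification, write $r(M)=\sum_{j\in M}r_j$, and let
\[
\R:=\bigl\{(r_j)_{j\ne i}\ \big|\ r\ge0\,,\ r(F)\le\rho_F
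\text{ for all } F\in\F\bigr\}
\]
be the set of sustainable rate vectors.

\begin{definition}
\label{def:feasible}
A subset $M\subseteq\N\setminus\{i\}$ is {\em jointly feasible} if every
$r\in\R$ satisfies
\begin{align}
\label{eq:feasible}
\frac{r_j}{\phi_j}\le\frac{1-r(M)}{\Phi(M)}\quad\text{for all } j\in M\,.
\end{align}
In that case we set $\rho^*(M):=\max_{r\in\R}r(M)$.
\end{definition}

For a single vector $r$, Eq.~\eqref{eq:feasible} is the feasibility condition
of \cite[Definition~2]{BL}. The empty set is always jointly feasible.

\begin{theorem}[Long-term rate]
\label{thm:rate}
For every specification there is a constant $b$ such that
$R_it-b\le\S_i^*(t)\le R_it$ for all $t\ge0$, where
\begin{align}
\label{eq:rate}
R_i:=\max_{M\ \mathrm{jointly\ feasible}}\
\frac{\phi_i}{\Phi(M)}\bigl(1-\rho^*(M)\bigr)\,.
\end{align}
The rate $R_i$ can be computed by solving $O(N^2)$ linear programs over $\R$.
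\end{theorem}

\begin{proof}
We begin with the lower bound. Suppose that $\sum_ja_jr_j\le\beta$ holds on
$\R$. By linear programming duality, there are $\mu_F\ge0$ with
$a_j\le\sum_{F\ni j}\mu_F$ and $\sum_F\mu_F\rho_F\le\beta$. Every compliant
scenario then satisfies
$\sum_ja_jA_j(s,t)\le\sum_F\mu_F\sigma_F+\beta(t-s)$. Let $M$ be jointly
feasible and $\Phi=\Phi(M)$. It follows that there is a constant $c\ge0$,
depending only on the specification, such that for $j\in M$,
\begin{align}
\label{eq:dual}
\frac\Phi{\phi_j}A_j(s,t)+A_M(s,t)\le c+(t-s)\,,\qquad
A_M(s,t)\le c+\rho^*(M)(t-s)\,.
\end{align}
If the link is busy on $(s,t)$, then Eq.~\eqref{eq:V} gives
\begin{align}
\label{eq:busy}
\Phi V(s,t)\ge(t-s)-D_M(s,t)=(t-s)-A_M(s,t)+B_M(t)-B_M(s)\,.
\end{align}

We claim that $B_M$ is bounded. Fix $t_1$, and let $\bar B$ be the supremum of
$B_M$ on $[0,t_1]$. If a flow $j\in M$ is backlogged at $t\le t_1$, in a busy
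period that started at $s$, then $B_j(t)=A_j(s,t)-\phi_jV(s,t)$. By
Eqs.~\eqref{eq:dual} and~\eqref{eq:busy},
\[
B_j(t)\le\frac{\phi_j}\Phi\bigl(c+\bar B-B_M(t)\bigr)\,.
\]
This is also true if $B_j(t)=0$. Summing over $j\in M$ and letting $B_M(t)$
approach $\bar B$, we find $\bar B\le c':=c\sum_{j\in M}\phi_j/\Phi$, which
proves the claim. If flow $i$ is backlogged on $(s,t)$, the same two equations
now yield
\[
D_i(s,t)=\phi_iV(s,t)\ge\frac{\phi_i}\Phi
\Bigl(\bigl(1-\rho^*(M)\bigr)(t-s)-c-c'\Bigr)\,.
\]

For the upper bound, we use scenarios where the cross traffic has a piecewise
constant rate vector with values in $\R$. All of these are compliant. Call a
set $L\ni i$ {\em loadable} if such scenarios can make the backlogs of all
flows in $L$ arbitrarily large at the same time. The set $\{i\}$ is loadable.

Let $L$ be loadable, $M=\N\setminus L$, and $r\in\R$. Let $f$ be the unique
solution of
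\[
\Phi(M)f+\sum_{j\in M}\min\{r_j,\phi_jf\}=1\,.
\]
Given $T>0$, raise the backlogs in $L$ above $2T$, and then send cross traffic
at the rates $r$ for $T$ time units. During this phase the backlogs in $L$
stay above $T$. By Eq.~\eqref{eq:V},
$1\ge\Phi(M)\dot V+\sum_{j\in M}\min\{r_j,\phi_j\dot V\}$, and so
$\dot V\le f$.

If $M$ is not jointly feasible, choose $r$ to violate
Eq.~\eqref{eq:feasible}, and let $k\in M$ maximize $r_k/\phi_k$. Then
$r_k>\phi_kf$, since otherwise $f=(1-r(M))/\Phi(M)$ and
Eq.~\eqref{eq:feasible} would hold. The backlog of flow $k$ grows by at least
$(r_k-\phi_kf)T$ during the phase. Hence $L\cup\{k\}$ is loadable.

Starting from $L=\{i\}$, we reach in fewer than $N$ steps a loadable set whose
complement $M$ is jointly feasible. Now choose $r\in\R$ with
$r(M)=\rho^*(M)$. By Eq.~\eqref{eq:feasible}, $f=(1-\rho^*(M))/\Phi(M)$, and
the phase described above shows that $\S_i^*(T)\le\phi_ifT\le R_iT$. In view
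of the lower bound, this set $M$ attains the maximum in Eq.~\eqref{eq:rate}.
Each test of joint feasibility takes at most $N$ linear programs, and one more
gives $\rho^*(M)$.
\end{proof}

As an example, take unit weights, and let the only constraint be a joint rate
$\rho>1/2$ for all $N-1$ cross flows. A vector that puts the entire rate on
one flow of $M$ violates Eq.~\eqref{eq:feasible}. So only the empty set is
jointly feasible, and $\S_i^*(t)=t/N$. The case $N=3$, $\rho=0.6$ is the
example from the introduction.

%%%%%%%%
\section{Conclusions}
\label{sec:concl}

The leftover service curve of Burchard and Liebeherr depends in an essential
way on each flow being regulated separately. Under joint envelopes, a group
can store its traffic in the queues of the scheduler and use it later. For one
token-bucket group with bounded transmissions per busy period, we have
determined the resulting loss of service exactly in the limit of many small
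flows. For general families of token buckets, the long-term rate can still be
computed. Unless $\mathrm{P}=\mathrm{NP}$, however, no efficient method
approximates the curve itself much better, in the worst case, than the minimum
guaranteed rate does.

Our reduction uses overlapping groups and token buckets of rate zero. We have
not determined the complexity when the groups are disjoint or nested, as they
are for flows that are grouped by input link.

\end{document}
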